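# An Exact Prior for the Conditional MLE of the Gamma Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider independent gamma observations with a common unknown shape, arranged in strata of size at least two with unknown means. We construct an improper prior, depending on the stratum sizes, under which the posterior mean of the canonical parameter is given exactly by the sample means and the conditional MLE of the shape. This prior is unique up to a constant factor. Its existence follows from a theorem that the conditional MLE is a completely monotone function of the deviance. We deduce that the estimator is admissible among scale-equivariant estimators, under the Kullback–Leibler loss with the fitted density as first argument. For a single sample, the estimator that Yanagimoto and Miyata proposed as an improvement has strictly larger risk at all sufficiently small shapes.

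**AMS 2020 subject classification**: Primary 62C15; secondary 62F10, 62F15, 33B15

**Keywords**: Admissibility, complete monotonicity, conditional MLE, digamma function, dual exponential family, posterior mean

## 1. Introduction

Conditional inference starts from a factorization of the sampling density,
$$p(\boldsymbol x|\lambda,\psi)=pm(t|\lambda,\psi)\,pc(\boldsymbol x|t,\psi). \tag{1.1}$$
The conditional maximum likelihood estimator (MLE) $\hat\psi_{CML}$ maximizes the second factor. Yanagimoto and Miyata (2022) attach two priors to (1.1). The first is $\pi_m(\psi)\propto1/pm(t|\hat\lambda_{ML},\psi)$, under which $(\hat\lambda_{ML},\hat\psi_{CML})$ is the posterior mode. The second, called the MPML prior, is the product of $\pi_m$ and the Jeffreys prior. In exponential families they show that its posterior mean of the canonical parameter is within $O(n^{-2})$ of that mode. They expect this mean to perform better, because it minimizes a posterior Kullback–Leibler loss, a property not known for the mode.

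This suggests a question. Is there a third prior under which the conditional MLE is itself the posterior mean? If so, it already has the property that motivates its replacement. For normal samples the answer is yes, by an elementary calculation. Our aim is to answer the question for the gamma distribution, which is the one exponential dispersion model in their Example 3.2 whose conditional MLE has no closed form.

We obtain three results, valid for any number of strata, any stratum sizes of at least two, and any known positive weights. First, the conditional MLE is a completely monotone function of the deviance. Second, exactly one prior, up to a constant, makes $(\hat\lambda_{ML},\hat\psi_{CML})$ correspond to the posterior mean of the canonical parameter. Third, no scale-equivariant estimator dominates this pair under the Kullback–Leibler loss used by Yanagimoto and Miyata. For a single unweighted sample we also show that their estimator has larger risk when the shape is small.

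Earlier matchings of posterior means to likelihood estimators in general models are asymptotic (Ghosh and Liu, 2011; Okudo and Yano, 2026). Exact matching in an exponential family amounts to representing the maximized likelihood as a mixture with nonnegative weights. This idea appears in Barron et al. (2014), who obtain signed mixtures for finite sample spaces. It also appears in Harremoës (2018) and Letac (2022), under the names of conjugated and dual families. A dual need not exist: Letac shows that the bilateral exponential and hyperbolic families have none. Our route through complete monotonicity follows his Proposition 3. His examples have explicit variance functions, and the work here lies in verifying the condition for a function defined only implicitly.

The conditional MLE of the gamma shape was studied by Yanagimoto (1988). Tanaka et al. (2015) showed that it is second-order inadmissible under squared error. Komaki (2026) proves admissibility results for gamma models with known shape. We know of no earlier exact prior or finite-sample admissibility theorem for this estimator.

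Section 2 constructs the prior and proves admissibility. Section 3 contains examples, including the comparison with the MPML prior. Section 4 gives two extensions, and Section 5 discusses the conditional MLE and the reference prior.

## 2. The exact prior and its basic properties

### 2.1. Definitions

Let $x_{ki}$, for $k=1,\dots,K$ and $i=1,\dots,n_k$, be independent gamma variables with mean $\lambda_k$ and shape $w_{ki}\psi$. The weights $w_{ki}>0$ are known, and every $n_k\ge2$. The usual single sample has $K=1$ and unit weights. Put
$$W_k=\sum_i w_{ki},\quad t_k=\frac{\sum_i w_{ki}x_{ki}}{W_k},\quad u_{ki}=\frac{x_{ki}}{t_k},\quad D=-\sum_{k,i}w_{ki}\log u_{ki},\quad c=\sum_k(n_k-1).$$
The statistic $D$ is half the deviance and is positive almost surely. The MLE of $\lambda_k$ is $t_k$.

Write $\Psi=\Gamma'/\Gamma$, and set
$$m(z)=\log\Gamma(z)-z\log z+z,\qquad d(x,\lambda)=x/\lambda-1-\log(x/\lambda).$$
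The density of $x_{ki}$ is $x^{-1}\exp\{-w_{ki}\psi\, d(x,\lambda_k)-m(w_{ki}\psi)\}$. Hence (1.1) holds with
$$pm(t|\lambda,\psi)=\prod_k t_k^{-1}e^{-W_k\psi\, d(t_k,\lambda_k)-m(W_k\psi)},\qquad pc(\boldsymbol x|t,\psi)\propto e^{-\psi D-M(\psi)},$$
where
$$M(\psi)=\sum_{k,i}m(w_{ki}\psi)-\sum_k m(W_k\psi).$$
The vector $u$ is independent of $t$. Its law is $e^{-\psi D-M(\psi)}\sigma(du)$ for a measure $\sigma$ free of the parameters. The canonical parameter of the full model is $(\xi,\psi)$, with $\xi_k=-\psi/\lambda_k$.

**Definition 1.** A prior, possibly improper, is *exact* if for every $\boldsymbol x$ with $D>0$ the posterior is proper and the posterior mean of $(\xi,\psi)$ is
$$(-\hat\psi_{CML}/t_1,\ \dots,\ -\hat\psi_{CML}/t_K,\ \hat\psi_{CML}).$$

Let $H=\{z:\operatorname{Re}z>0\}$. On $\bar H$ define
$$A(z)=z\{\log z-\Psi(z)\},\qquad B(z)=A(z)-zA'(z)=z^2\Psi'(z)-z.$$
Both functions are analytic in $H$ and continuous on $\bar H$, with value $1$ at $0$. By Stirling's series both tend to $1/2$ as $z\to\infty$ in $\bar H$. Put
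$$a(z)=\sum_{k,i}A(w_{ki}z)-\sum_kA(W_kz),\qquad b(z)=a(z)-za'(z).$$
Then $a$ and $b$ equal $c$ at $0$ and tend to $c/2$ at infinity. Moreover
$$M'(\psi)=-a(\psi)/\psi,\qquad M''(\psi)=b(\psi)/\psi^2. \tag{2.1}$$

Below, $C$ denotes a constant that may change from line to line. It depends only on the design and, in subsection 2.4, on the loss.

### 2.2. Complete monotonicity

We first need a fact about Mathieu's series. It contains Mathieu's classical inequality (see Makai, 1957), and we claim no novelty for it. A proof is included for completeness.

**Lemma 2.1.** The function $G(y)=\sum_{j\ge1}2jy^2/(j^2+y^2)^2$ is strictly increasing on $(0,\infty)$.

Proof. We have $G'(y)=4yT$, where $T=\sum_{j\ge1}j(j^2-y^2)/(j^2+y^2)^3$.

Suppose $y^2\le3/2$. The $j$-th term of $T$ decreases in $y^2$ while $y^2<2j^2$, so it is at least its value at $y^2=3/2$. The first three of these values are $-0.032$, a number above $0.030$, and a number above $0.019$. All later ones are positive. Thus $T>0$.

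Suppose $y^2>3/2$. Then $y^3T=\sum_{j\ge0}g(j/y)$, where
$$g(v)=\frac{v(v^2-1)}{(1+v^2)^3}=\tfrac12\operatorname{Re}(v-\mathrm i)^{-3}+\tfrac14\operatorname{Im}(v-\mathrm i)^{-2}.$$
A primitive of $g$ is $-v^2/\{2(1+v^2)^2\}$, so $\int_0^\infty g=0$. Also $g(0)=0$, $g'(0)=-1$ and $g'''(0)=24$. The second expression for $g$ gives
$$\int_0^\infty|g^{(4)}|\le\int_0^\infty\left\{\frac{180}{(1+v^2)^{7/2}}+\frac{30}{(1+v^2)^3}\right\}dv=96+\frac{45\pi}{8}<114.$$
The fourth Bernoulli polynomial is bounded by $1/30$ in absolute value on $[0,1]$. The Euler–Maclaurin formula therefore yields
$$y^3T\ge\frac1{12y}+\frac{24-114}{720y^3}=\frac{2y^2-3}{24y^3}>0.\qquad\square$$

**Lemma 2.2.**

(i) On $\bar H$ we have $|a-c/2|\le c/2$, $\operatorname{Re}a\ge c/2$ and $\operatorname{Re}b\ge c/2$.

(ii) For $y>0$ we have $-\pi/4\le\arg a(\mathrm iy)<0$ and $-\pi/2<\arg b(\mathrm iy)<0$.

Proof. For $0<\theta<1$ set
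$$a_\theta(z)=A(z)-\theta A(z/\theta),\qquad b_\theta(z)=B(z)-\theta B(z/\theta).$$
With $\theta_{ki}=w_{ki}/W_k$ we have $a(z)=\sum a_{\theta_{ki}}(w_{ki}z)$, and likewise for $b$. Also $\sum(1-\theta_{ki})=c$. It suffices to obtain the corresponding bounds on each summand.

Binet's formula states that $\log z-\Psi(z)=\int_0^\infty e^{-zs}\ell(s)\,ds$, where $\ell(s)=(1-e^{-s})^{-1}-s^{-1}$. Integration by parts gives
$$A(z)=\frac12+\int_0^\infty e^{-zs}\left\{\frac1{s^2}-\frac1{4\sinh^2(s/2)}\right\}ds. \tag{2.2}$$
Consequently
$$a_\theta(z)-\frac{1-\theta}2=\int_0^\infty e^{-zs}\left\{\frac{\theta^2}{4\sinh^2(\theta s/2)}-\frac1{4\sinh^2(s/2)}\right\}ds.$$
The expression in braces is positive because $\sinh\theta x<\theta\sinh x$ for $x>0$. Its integral is $(1-\theta)/2$, as seen by putting $z=0$. This proves $|a-c/2|\le c/2$.

On the imaginary axis we use the standard identities (Olver et al., 2010, Chapter 5)
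$$\operatorname{Im}\Psi(\mathrm iy)=\frac1{2y}+\frac\pi2\coth\pi y,\qquad \operatorname{Re}\Psi(\mathrm iy)=-\gamma+\sum_{j\ge1}\frac{y^2}{j(j^2+y^2)}.$$
Put $F(y)=\operatorname{Re}\Psi(\mathrm iy)-\log y$ and $S(y)=\pi y/\sinh\pi y$. Then $yF'(y)=G(y)-1$, and
$$A(\mathrm iy)=\frac12+\frac{\pi y}{e^{2\pi y}-1}-\mathrm iyF(y),\qquad B(\mathrm iy)=\frac{1+S(y)^2}2+\mathrm iy\{G(y)-1\}. \tag{2.3}$$
Since $B(\mathrm iy)\to1/2$, we have $G(y)\to1$ as $y\to\infty$. Lemma 2.1 gives $G<1$, so $F$ is strictly decreasing. The function $S$ is also decreasing. Therefore
$$\begin{aligned}
\operatorname{Re}a_\theta(\mathrm iy)-\tfrac{1-\theta}2&=\pi y\{(e^{2\pi y}-1)^{-1}-(e^{2\pi y/\theta}-1)^{-1}\}>0,\\
\operatorname{Re}b_\theta(\mathrm iy)-\tfrac{1-\theta}2&=\tfrac12\{S(y)^2-\theta S(y/\theta)^2\}>0,\\
\operatorname{Im}a_\theta(\mathrm iy)&=y\{F(y/\theta)-F(y)\}<0,\\
\operatorname{Im}b_\theta(\mathrm iy)&=y\{G(y)-G(y/\theta)\}<0.
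\end{aligned}$$
Sum these inequalities over $k$ and $i$. The first two, with conjugate symmetry and the minimum principle, complete (i). The last two, with $|\operatorname{Im}a|\le c/2\le\operatorname{Re}a$, give (ii). $\square$

By (2.1) and Lemma 2.2, $M$ is strictly convex and $-M'$ maps $(0,\infty)$ onto itself. The conditional MLE is thus the unique root $\tau=\tau(D)$ of $a(\tau)/\tau=D$. It satisfies
$$c/2\le D\,\tau(D)\le c. \tag{2.4}$$

**Theorem 2.1.** The function $\tau$ is completely monotone. More precisely,
$$\tau(D)=\int_0^\infty e^{-Ds}\nu(s)\,ds, \tag{2.5}$$
where $\nu$ is continuous, lies between two positive constants, and satisfies $\nu(0+)=c$ and $\nu(\infty)=c/2$.

Proof. Put $R(z)=z/a(z)$, so that $R(\tau(D))=1/D$ and $R'=b/a^2$. By Lemma 2.2(ii), for $y>0$,
$$-\pi/2<\arg b(\mathrm iy)-2\arg a(\mathrm iy)<\pi/2.$$
Hence $\operatorname{Re}R'(\mathrm iy)>0$, and the same holds for $y<0$ by conjugation. The function $R'$ is continuous on $\bar H\cup\{\infty\}$, with values $1/c$ at $0$ and $2/c$ at $\infty$. By the minimum principle, its values form a compact subset of $H$. Integrating $R'$ along segments shows that $R$ is injective on $H$; this is the Noshiro–Warschawski argument.

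We claim that $R(H)$ contains the connected set $J=\bar H\setminus\{0\}$. The intersection $J\cap R(H)$ contains $R(1)$, and it is open in $J$ by the open mapping theorem. To see that it is closed in $J$, suppose $R(z_j)\to\zeta\in J$ with $z_j\in H$. Since
$$|z|/c\le|R(z)|\le2|z|/c, \tag{2.6}$$
a subsequence of $z_j$ converges to some $z\in\bar H$ with $R(z)=\zeta$. But $R(0)=0$, and for $y\ne0$,
$$\operatorname{Re}R(\mathrm iy)=y\operatorname{Im}a(\mathrm iy)/|a(\mathrm iy)|^2<0.$$
So $z\in H$, which proves the claim.

The inverse $\rho=R^{-1}$ is therefore analytic near $J$, and $\rho'=1/R'(\rho)$ takes values in a compact subset of $H$. By (2.6), $\rho(\zeta)\to0$ and $\rho'(\zeta)\to c$ as $\zeta\to0$, while $\rho'(\zeta)\to c/2$ as $\zeta\to\infty$. Put $r(v)=\operatorname{Re}\rho'(\mathrm iv)$. This function is even and continuous, and lies between two positive constants. Poisson's formula for the half-plane gives
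$$\rho'(\zeta)=\frac2\pi\int_0^\infty\frac{\zeta\,r(v)}{\zeta^2+v^2}\,dv\qquad(\zeta>0).$$
Integrating over $0<\zeta<1/D$, we obtain
$$\tau(D)=\frac1\pi\int_0^\infty r(v)\log\Big(1+\frac1{v^2D^2}\Big)dv.$$
Now use $\log(1+\beta^2/D^2)=2\int_0^\infty e^{-Ds}(1-\cos\beta s)s^{-1}ds$ with $\beta=1/v$. Tonelli's theorem and the substitution $x=s/v$ give (2.5), with
$$\nu(s)=\frac2\pi\int_0^\infty r(s/x)\,\frac{1-\cos x}{x^2}\,dx.$$
The kernel $2(1-\cos x)/(\pi x^2)$ is a probability density on $(0,\infty)$. The stated properties of $\nu$ follow from those of $r$ by dominated convergence. $\square$

### 2.3. Existence and form of the prior

Write the maximized conditional likelihood as
$$h(D)=\exp\{-\tau(D)D-M(\tau(D))\}.$$
The likelihood equation implies $h'=-\tau h$.

**Theorem 2.2.** There is a positive continuous function $q$ on $(0,\infty)$ such that $h(D)=\int_0^\infty e^{-\psi D}q(\psi)\,d\psi$ for all $D>0$. The prior
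$$\pi_E(\psi)\,d\psi\,\prod_k\frac{d\lambda_k}{\lambda_k},\qquad \pi_E(\psi)=e^{M(\psi)}q(\psi), \tag{2.7}$$
is exact. Every exact prior is a constant multiple of it.

Proof. Apply Leibniz's rule to $-h'=\tau h$. Theorem 2.1 and induction give $(-1)^jh^{(j)}\ge0$ for every $j$. By Bernstein's theorem (Feller, 1971, XIII.4), $h$ is the Laplace transform of a measure $Q$ on $[0,\infty)$.

From (2.4),
$$h(1)D^{-c}\le h(D)\le h(1)D^{-c/2}\qquad(D\ge1).$$
The upper bound gives $Q(\{0\})=0$. The lower bound gives $Q(0,\psi]>0$ for every $\psi>0$. Inverting the Laplace transforms in $-h'=\tau h$ shows that $Q$ has a density $q$ satisfying
$$\psi q(\psi)=\int_0^\psi\nu(\psi-v)\,Q(dv). \tag{2.8}$$
This density is positive and continuous.

Under (2.7), the integral of $pm(t|\lambda,\psi)$ over $\lambda$ is $\prod_k t_k^{-1}$, whatever the value of $\psi$. The posterior density of $\psi$ is therefore
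$$e^{-\psi D}q(\psi)/h(D), \tag{2.9}$$
whose mean is $-h'(D)/h(D)=\tau(D)$. Given $\psi$, the posterior of $1/\lambda_k$ is gamma with shape $W_k\psi$ and rate $W_k\psi t_k$, so its mean is $1/t_k$. Hence the posterior mean of $\xi_k$ is $-\tau(D)/t_k$, and the prior is exact.

For uniqueness, write the likelihood as a multiple of
$$\exp\Big\{\sum_k\xi_kW_kt_k+\psi s-\kappa(\xi,\psi)\Big\},\qquad s=\sum_{k,i}w_{ki}\log x_{ki}.$$
The values of $(W_1t_1,\dots,W_Kt_K,s)$ with $D>0$ fill the open convex set on which $s<\sum_k W_k\log t_k$. For an exact prior $\Pi$, the Laplace transform of $e^{-\kappa}\Pi$ is finite on this set. The gradient of its logarithm is the posterior mean, which Definition 1 prescribes. The transform is thus determined up to a constant factor on an open set, and so is $\Pi$. $\square$

The prior can be bounded and written as a series. The function
$$U(z)=z^{-c}e^{-M(z)}=z^{-c}\prod_k\Gamma(W_kz)\prod_{k,i}\frac{(w_{ki}/W_k)^{w_{ki}z}}{\Gamma(w_{ki}z)}$$
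extends analytically to a neighborhood of $0$, where it does not vanish. The same is true of $a=c+zU'/U$.

**Proposition 2.1.**

(i) The product $\psi\pi_E(\psi)$ tends to $e^{-m(c)}$ as $\psi\to0$ and to $e^{-m(c/2)}$ as $\psi\to\infty$. In particular, it lies between two positive constants.

(ii) Let $h_j$ be the coefficient of $z^j$ in $b(z)a(z)^{c+j-1}e^{-a(z)}U(z)$. Then
$$\pi_E(\psi)=e^{M(\psi)}\sum_{j\ge0}\frac{h_j\,\psi^{c+j-1}}{\Gamma(c+j)}\qquad(\psi>0).$$

Proof. (i) Treat the two limits together, taking $\alpha=c$ when $\psi\to0$ and $\alpha=c/2$ when $\psi\to\infty$. With $D=1/\psi$ we have $-Dh'(D)/h(D)=a(\tau(D))\to\alpha$. Thus $h$ is regularly varying with index $-\alpha$. Karamata's Tauberian theorem (Feller, 1971, XIII.5) gives
$$Q(0,\psi]\sim h(1/\psi)/\Gamma(\alpha+1).$$

Next, (2.8) gives $\psi q(\psi)\sim\alpha\,Q(0,\psi]$. At $0$ this follows from $\nu(0+)=c$. At infinity it follows because $\nu$ is bounded, $\nu(\infty)=c/2$, and $Q(0,\psi-v]/Q(0,\psi]\to1$ for each fixed $v$.

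Finally, $\tau=\tau(1/\psi)$ satisfies $\tau/\psi\to\alpha$, so
$$e^{M(\psi)}h(1/\psi)=\exp\Big\{-\frac\tau\psi+\int_\psi^\tau\frac{a(v)}v\,dv\Big\}\to e^{-\alpha}\alpha^\alpha.$$
Hence $\psi\pi_E(\psi)\to\alpha^\alpha e^{-\alpha}/\Gamma(\alpha)=e^{-m(\alpha)}$. The bounds follow from positivity and continuity.

(ii) With $\zeta=1/D$ we have $\tau=\zeta a(\tau)$ and $h(D)=\zeta^ca(\tau)^ce^{-a(\tau)}U(\tau)$. The Lagrange–Bürmann formula gives $h(D)=\sum_j h_jD^{-c-j}$ for large $D$. Cauchy's estimate gives $|h_j|\le C^{j+1}$. The series $\sum_j h_j\psi^{c+j-1}/\Gamma(c+j)$ therefore converges everywhere and has Laplace transform $h(D)$ for large $D$. So it equals $q$. $\square$

### 2.4. Admissibility

For a twice continuously differentiable $\Phi$ with $0<\Phi''(\psi)\le C/\psi^2$, consider the loss
$$L_\Phi(\delta,\psi)=\Phi(\psi)-\Phi(\delta)-\Phi'(\delta)(\psi-\delta)=\int_\delta^\psi(\psi-v)\Phi''(v)\,dv\le C\,d(\psi,\delta). \tag{2.10}$$
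The choice $\Phi=M$ gives the Kullback–Leibler loss in the conditional model. The choice $\Phi=-\log$ gives Stein's loss for $1/\psi$.

**Lemma 2.3.** Let $Z$ be either $\psi/\tau(D)$ under the posterior (2.9), or $\psi D$ under the sampling distribution. Then $\mathrm E(Z^2+Z^{-1/4})\le C$, uniformly in $D$ or in $\psi$ respectively.

Proof. In the first case $\mathrm EZ=1$ and $\operatorname{Var}Z=-\tau'/\tau^2=1/b(\tau)\le2$. By (2.4) and $c\ge1$,
$$\mathrm Ee^{-sZ}=\exp\Big\{-\int_D^{D+s/\tau(D)}\tau(v)\,dv\Big\}\le(1+s/c)^{-c/2}\le(1+s)^{-1/2}.$$
In the second case $\mathrm EZ^2=a(\psi)^2+b(\psi)$, which is bounded, and
$$\mathrm Ee^{-sZ}=\exp\Big\{-\int_\psi^{(1+s)\psi}\frac{a(v)}v\,dv\Big\}\le(1+s)^{-1/2}. \tag{2.11}$$
In both cases, conclude with $\Gamma(1/4)\,\mathrm EZ^{-1/4}=\int_0^\infty s^{-3/4}\,\mathrm Ee^{-sZ}ds$. $\square$

Together with (2.4) and (2.10), the lemma shows that $\tau(D)$ has bounded risk.

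**Theorem 2.3.** Let $\Phi$ be as above, and let $\delta(u)$ be a positive estimator of $\psi$. If
$$\mathrm E_\psi L_\Phi(\delta,\psi)\le\mathrm E_\psi L_\Phi(\hat\psi_{CML},\psi)\quad\text{for all }\psi>0,$$
then $\delta=\hat\psi_{CML}$ almost surely.

Proof. We use the method of Blyth (1951). For small $\varepsilon\le1/8$ put $\varphi(\psi)=e^{-\varepsilon|\log\psi|}$. Proposition 2.1(i) gives $\int\varphi\,\pi_E\,d\psi\le C/\varepsilon$. Write $\mathrm E_{\rm post}$ for expectation under (2.9), and put $Z=\psi/\tau$.

We have $\varphi(\psi)=\varphi(\tau)(1+\eta)$, where $|\eta|\le\varepsilon|\log Z|\,e^{\varepsilon|\log Z|}$. Lemma 2.3 gives $\mathrm E_{\rm post}[(1+Z)|\eta|]\le C\varepsilon$. The posterior mean under the prior $\varphi\pi_E$ is therefore
$$\tau_\varepsilon=\tau\,\frac{1+\mathrm E_{\rm post}[Z\eta]}{1+\mathrm E_{\rm post}[\eta]}=\tau\{1+O(\varepsilon)\},$$
uniformly in $D$. By (2.10), $L_\Phi(\tau,\tau_\varepsilon)\le C\varepsilon^2$.

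For any estimator $\delta$, the definition of $\tau_\varepsilon$ gives
$$\mathrm E_{\rm post}[\varphi L_\Phi(\delta,\psi)]=\mathrm E_{\rm post}[\varphi L_\Phi(\tau_\varepsilon,\psi)]+\mathrm E_{\rm post}[\varphi]\,L_\Phi(\delta,\tau_\varepsilon).$$
Integrate this identity against the marginal measure $\omega(du)=h(D)\sigma(du)$, once for $\delta$ and once for $\tau$. The left sides become Bayes risks under $\varphi\pi_E$. That of $\tau$ is finite, and by assumption that of $\delta$ is no larger. Cancelling the common finite term gives
$$\int\mathrm E_{\rm post}[\varphi]\,L_\Phi(\delta,\tau_\varepsilon)\,d\omega\le C\varepsilon^2\int\mathrm E_{\rm post}[\varphi]\,d\omega=C\varepsilon^2\int\varphi\,\pi_E\,d\psi\le C\varepsilon.$$
As $\varepsilon\to0$, we have $\mathrm E_{\rm post}[\varphi]\to1$ and $\tau_\varepsilon\to\tau$. Fatou's lemma yields $\int L_\Phi(\delta,\tau)\,d\omega=0$. Since $\Phi$ is strictly convex, $\delta=\tau$ almost surely. $\square$

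Now estimate all the parameters, with the loss
$$\mathrm{KL}=\int p(\boldsymbol y|\hat\lambda,\delta)\log\frac{p(\boldsymbol y|\hat\lambda,\delta)}{p(\boldsymbol y|\lambda,\psi)}\,d\boldsymbol y. \tag{2.12}$$
An estimator is *scale-equivariant* if rescaling the $k$-th stratum rescales $\hat\lambda_k$ by the same factor and leaves the other components unchanged. Equivalently, $\hat\lambda_k=t_kv_k(u)$ and $\delta=\delta(u)$.

**Corollary 2.1.** Under the loss (2.12), every scale-equivariant estimator that is not almost surely equal to $(t,\hat\psi_{CML})$ has strictly larger risk than $(t,\hat\psi_{CML})$ at some parameter value.

Proof. Under shape $w\delta$ and mean $\hat\lambda$ we have $\mathrm E\,d(y,\hat\lambda)=-m'(w\delta)$. It follows that
$$\mathrm{KL}=L_\Phi(\delta,\psi)+\psi\sum_kW_k\,d(\hat\lambda_k,\lambda_k),\qquad \Phi(\psi)=\sum_{k,i}m(w_{ki}\psi). \tag{2.13}$$
Here $\psi^2\Phi''(\psi)=\sum B(w_{ki}\psi)$ is positive and bounded. Independence of $t$ and $u$, with $\mathrm Et_k=\lambda_k$, gives
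$$\mathrm E\,d(t_kv_k,\lambda_k)=\mathrm E\,d(t_k,\lambda_k)+\mathrm E\,d(v_k,1).$$
If the risk of $(\hat\lambda,\delta)$ nowhere exceeds that of $(t,\hat\psi_{CML})$, then $\delta$ satisfies the hypothesis of Theorem 2.3. Hence $\delta=\hat\psi_{CML}$. It follows that $\mathrm E\,d(v_k,1)=0$, so $v_k=1$ almost surely. $\square$

## 3. Examples

**Example 3.1** (Normal distribution). This familiar case serves as a benchmark. For a sample from $\mathrm N(\lambda,1/\psi)$, put $D=\frac12\sum(x_i-\bar x)^2$ and $\alpha=(n-1)/2$. The conditional likelihood is proportional to $\psi^\alpha e^{-\psi D}$, and $\hat\psi_{CML}=\alpha/D$. Thus (2.5) holds with the constant $\nu=\alpha$. The resulting prior $d\lambda\,d\psi/\psi$ is the MPML prior. In the gamma model $\nu$ is not constant, and it reaches this value only at infinity.

**Example 3.2** (A single gamma sample). Let $K=1$ and take unit weights, so that $c=n-1$. Here $\pi_m(\psi)\propto e^{m(n\psi)}$, and the MPML prior is
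$$\pi_M(\lambda,\psi)\propto\lambda^{-1}e^{m(n\psi)}\sqrt{B(\psi)/\psi}. \tag{3.1}$$
As in the proof of Theorem 2.2, its posterior mean of $(\xi,\psi)$ corresponds to an estimator $(\bar x,\hat\psi_M(D))$. This estimator is scale-equivariant, so Corollary 2.1 shows that it cannot dominate $(\bar x,\hat\psi_{CML})$. We can also locate a region where it loses.

**Proposition 3.1.** For every $n\ge2$, the risk of $(\bar x,\hat\psi_M)$ under (2.12) minus that of $(\bar x,\hat\psi_{CML})$ does not depend on $\lambda$. As $\psi\to0$, it tends to
$$n\left\{\frac1{2n-3}-\log\Big(1+\frac1{2n-3}\Big)\right\}>0.$$

Proof. By (2.13), only the terms $L_\Phi$ with $\Phi=nm$ differ. Under (3.1), the posterior density of $\psi$ is proportional to $e^{-\psi D}f(\psi)$, where
$$f(\psi)=e^{-nm(\psi)+2m(n\psi)}\sqrt{B(\psi)/\psi}.$$
Up to positive constants, $f(\psi)\sim\psi^{n-5/2}$ at $0$ and $f(\psi)\sim\psi^{(n-3)/2}$ at infinity. Substituting $v=\psi D$ and using dominated convergence, we find that $D\hat\psi_M$ tends to $c-1/2$ as $D\to\infty$ and to $c/2$ as $D\to0$.

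Thus, for both estimators $\delta$, the product $D\delta$ lies between positive constants and has a limit $\beta$ as $D\to\infty$. This limit is $c-1/2$ for $\hat\psi_M$ and $c$ for $\hat\psi_{CML}$.

As $\psi\to0$, the equality in (2.11) shows that $\psi D$ converges in distribution to a gamma variable $Y$ with shape $c$ and unit rate. Since $\psi^2\Phi''(\psi)\to n$, the loss $L_\Phi(\delta,\psi)$ converges in distribution to $n\,d(Y,\beta)$. By (2.10) and Lemma 2.3 its second moment is bounded, so the expectations converge too. Finally,
$$\mathrm E\,d(Y,c-\tfrac12)-\mathrm E\,d(Y,c)=d(c,c-\tfrac12),$$
and $c/(c-\frac12)=1+1/(2n-3)$. $\square$

**Example 3.3** (Paired observations). Take $n_k=2$ and unit weights. By the duplication formula, the conditional likelihood equation is
$$\Psi(\psi+\tfrac12)-\Psi(\psi)=D/K.$$
Theorem 2.1 shows that the inverse of the left side is completely monotone. The posterior mean of $\psi$ under (2.7) solves this equation. By the law of large numbers it is consistent as $K\to\infty$, although the number of unknown means grows with $K$.

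**Example 3.4** (Dirichlet precision). The vector $(w_{ki}u_{ki}/W_k)_i$ has the Dirichlet distribution with known mean $(w_{ki}/W_k)_i$ and precision $W_k\psi$. Thus our results cover independent beta or Dirichlet observations with known means and a common unknown precision. The ordinary MLE of the precision is a posterior mean. By Theorem 2.3 with $\Phi=M$, it is admissible under the Kullback–Leibler loss, with no equivariance restriction.

## 4. Extensions

### 4.1. The unconditional MLE

**Proposition 4.1.** The inverse of $\psi\mapsto\log\psi-\Psi(\psi)$ is completely monotone on $(0,\infty)$. For a single gamma sample with $n\ge2$ and unit weights, the unconditional MLE of $(\xi,\psi)$ is a posterior mean under a suitable prior.

Proof. The conclusions of Lemma 2.2 hold for $a=A$, $b=B$ and $c=1$. Indeed, (2.2) gives $|A-1/2|\le1/2$, and (2.3) gives the bounds on the real parts and $\operatorname{Im}B(\mathrm iy)<0$. Since $A(\mathrm iy)\to1/2$, the decreasing function $F$ tends to $0$. Hence $F>0$ and $\operatorname{Im}A(\mathrm iy)<0$. The proof of Theorem 2.1 uses only these conclusions and the limits at $0$ and infinity, so the first assertion follows.

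The MLE $\hat\psi_{ML}$ is this inverse evaluated at $D/n$. As in Theorem 2.2, $\exp\{-\int_1^D\hat\psi_{ML}(v)\,dv\}$ is the Laplace transform of a measure $Q_0$ on $(0,\infty)$. The same posterior calculation shows that $e^{M(\psi)}Q_0(d\psi)\,d\lambda/\lambda$ is the required prior. $\square$

### 4.2. Conditional risk

Equivariance is unnecessary when risk is evaluated conditionally on $t$. Let $\delta(t,u)$ be any positive estimator and fix $t$. Suppose that its conditional risk under $L_\Phi$ is at most that of $\hat\psi_{CML}$ for every $\psi$. Since $u$ is independent of $t$, Theorem 2.3 applies to $\delta(t,\cdot)$ and gives $\delta(t,\cdot)=\hat\psi_{CML}$ almost surely.

## 5. Discussions

### 5.1. Conditional MLE

The optimality of a posterior mean holds under its own prior, and does not by itself rank estimators by frequentist risk. In the gamma model the conditional MLE is a posterior mode under $\pi_m$ and a posterior mean under (2.7). Moreover, Theorem 2.2 gives the identity
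$$\int_0^\infty pc(\boldsymbol x|t,\psi)\,\pi_E(\psi)\,d\psi=\max_\psi pc(\boldsymbol x|t,\psi).$$
In Letac's terminology, the conditional family has a dual. By Theorem 2.1 and his Proposition 3, that dual is infinitely divisible.

The restrictions in Section 2.4 should be kept in mind. Squared error does not satisfy $\Phi''\le C/\psi^2$, so there is no conflict with Tanaka et al. (2015). For the normal variance, estimators that give up location invariance do improve on the conditional MLE (Stein, 1964; Brewster and Zidek, 1974). We make no claim about the unconditional risk of non-equivariant estimators in the gamma model. Discrete conditional models, such as that of the odds ratio, are also outside our results.

### 5.2. Reference prior

For a single gamma sample with the shape of interest, the reference prior is proportional to $\sqrt{B(\psi)}/(\lambda\psi)$. By Proposition 2.1(i), the exact prior differs from it by a factor bounded above and away from zero, for each $n$. The MPML prior is close to the reference prior when $n\psi$ is large, as Yanagimoto and Miyata observed. As $\psi\to0$, however, (3.1) is of order $\psi^{-3/2}$ rather than $\psi^{-1}$. This extra half power changes the constant $n-1$ to $n-3/2$ in Proposition 3.1, and it accounts for the excess risk found there.
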